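# Signal injection and rotational symmetry for exact position estimation of Permanent-Magnet Synchronous Motors

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low velocity, the position of a Permanent-Magnet Synchronous Motor is usually estimated by injecting a high-frequency voltage. The analysis by averaging requires a salient rotor and leaves a residual error. This paper removes both limitations for any known smooth saturation model in which the flux at fixed current traces a simple regular curve as the rotor turns. We assume a generic two-dimensional waveform, a pulsation $\Omega$ above a finite threshold, bounded signals, and a base voltage and load-torque derivative that vary little over a period. One period of noise-free currents then gives the position exactly, magnet polarity included, without knowledge of the resistance, the inertia or the load. A current noise of size $\delta\lesssim\Omega^{-6}$ causes an error $O(\Omega^3\delta)$, and both exponents are optimal for this observation window. The estimate can replace the position sensor in a smooth feedback loop with an exponentially stable linearization.

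## I. Introduction

A sensorless drive must control a Permanent-Magnet Synchronous Motor (PMSM) from its voltages and currents alone. This is hardest near standstill, where the linearized model is unobservable. The usual remedy is to inject a fast periodic voltage and read the angle in the current ripple [2].

Jebai, Malrait, Martin and Rouchon [1] justified this method for saturated motors by second-order averaging. They showed that an injection of pulsation $\Omega$ produces a ripple of size $\Omega^{-1}$, with a remainder $O(\Omega^{-2})$. If the motor is salient, the ripple determines the angle with an accuracy of order $\Omega^{-1}$. Later work covers infinite time intervals and feedback of a virtual measurement of prescribed accuracy [3], higher-order averaging [4], injection by the PWM itself [5], and better filters [6], including demodulation to any order [7]. These results are asymptotic in $\Omega$.

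Observers without asymptotic error exist for unsaturated motors. The closest is due to Ortega, Yi, Vukosavić, Nam and Choi [8]. It assumes known electrical parameters and an excitation condition, which at standstill is obtained from $L_d\ne L_q$. An unknown resistance is treated in [9], [10] for unsaturated motors in rotation. For analytic systems, generic inputs separate all distinguishable states [11] and can be used in feedback [12]. That theory does not say which motors are observable, and it does not cover a load that is an unknown function of time.

The contribution of this paper is threefold.

- For the energy-based model of [1], under Assumption (A) below, we recover the position **exactly, from one period, without saliency**. The waveform must be generic, the pulsation large enough, and the base voltage and load slow (Theorem 1). With saliency, a coarse prior angle and a known resistance, ordinary rotating injection suffices (Theorem 2).
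- We prove the averaging expansion of [1] with the actual estimate inside the loop, for all time under exponential stability (Theorem 3).
- We show that the noise bounds of Theorem 1 are optimal, and that smooth pulsating injection cannot give exact recovery under the same hypotheses.

Several ingredients are borrowed. Combining the integrated voltage equation with a flux-current constraint comes from [13], [14]. Using rotor vibration in place of saliency is the principle of low-frequency injection [15], [16]. Our generic waveforms are in the spirit of the universal inputs of [11]. The new ingredient is a consequence of rotational symmetry: whatever the saturation law, a wrong flux violates the constraint at first or second order (Lemma 1).

Section II presents the model and this property. Section III constructs the estimator and closes the loop. Section IV establishes the limits of the method.

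## II. An energy-based model and its rotational symmetry

### A. Notations

We write $M_\mu$ for the plane rotation of angle $\mu$ and $\mathcal K:=M_{\pi/2}$. For angles, $|\mu-\theta|$ is the distance on the circle. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they may depend on the motor, the waveform and the fixed bounds, but not on $\Omega$, the noise or the trajectory.

### B. Model in the stator frame

In terms of the total flux $\psi$, the current $i$ and the voltage $u$ in the stator frame, the model of [1] is

$$\dot\psi=u-Ri,\tag{1}$$

$$\ddot\theta=k\,i^T\mathcal K\psi-\frac nJ\tau_L,\qquad k:=\frac{3n^2}{2J},\tag{2}$$

$$\psi=\Psi(\theta,i):=M_\theta\bigl(\phi_m+\Lambda(M_\theta^Ti)\bigr).\tag{3}$$

Here $\theta$ is the electrical angle, $\omega:=\dot\theta$ the speed, $n$ the number of pole pairs, $J$ the inertia and $\tau_L$ the load torque. The magnet flux is $\phi_m=(\lambda,0)^T$ with $\lambda>0$. The resistance $R$ lies in a known interval $[0,R_{\max}]$.

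The map $\Lambda$ is the inverse of the gradient of the magnetic energy $\mathcal H$. We assume that $\mathcal H$ is $C^\infty$ and that $\nabla\mathcal H$ is a diffeomorphism from the operating region onto a neighborhood of the disc $\mathcal D:=\{|i|\le I_{\max}\}$, with $\Lambda(0)=0$. No parametric form is imposed.

Set $L:=\partial_i\Psi$, which is symmetric and invertible, and $b:=\partial_\theta\Psi$. The model has the symmetry

$$\Psi(\theta+\alpha,M_\alpha i)=M_\alpha\Psi(\theta,i).\tag{4}$$

Differentiating in $\alpha$ gives $b+L\mathcal Ki=\mathcal K\Psi$. Hence $\Gamma(\theta,i):=i^T\mathcal K\Psi(\theta,i)$ satisfies

$$\nabla_i\Gamma=\mathcal K\Psi-L\mathcal Ki=b.\tag{5}$$

### C. Flux curves

Let $\mathcal C(i)$ be the closed curve traced by $\theta\mapsto\Psi(\theta,i)$. The following assumption is in force throughout.

**Assumption (A).** *For every $i\in\mathcal D$, the map $\theta\mapsto\Psi(\theta,i)$ is injective on the circle, and its derivative $b$ does not vanish.*

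By compactness, (A) is equivalent to

$$|\Psi(\mu,i)-\Psi(\theta,i)|\ge\kappa|\mu-\theta|,\qquad i\in\mathcal D.\tag{6}$$

We have $b=M_\theta\mathcal K\Phi$, where $\Phi$ is the vector taken to be nonzero in [1, Section II-E].

Assumption (A) holds whenever the magnet dominates the anisotropy. Suppose the eigenvalues of $L$ lie in $[L_-,L_+]$ for $i\in\mathcal D$. The map $j\mapsto\Lambda(j)-\frac12(L_++L_-)j$ vanishes at $0$ and has Lipschitz constant $\frac12(L_+-L_-)$. Therefore

$$|\Psi(\mu,i)-\Psi(\theta,i)|\ge\bigl(\lambda-(L_+-L_-)|i|\bigr)\,\|M_\mu-M_\theta\|,$$

and $(L_+-L_-)I_{\max}<\lambda$ implies (A). Without saturation this is Assumption 1 of [8]. For the test motor of [1], $\lambda$ divided by the rated current is about 30 mH, while the nominal inductances are about 8 mH.

### D. Second-order observability of the flux

By the tubular neighborhood theorem and compactness, there is $h>0$ such that the signed distance from $\psi$ to $\mathcal C(i)$, and the nearest point, are smooth in $(\psi,i)$ at distances less than $3h$. Compose the signed distance with a smooth 1-Lipschitz function that is the identity on $[-h,h]$ and locally constant outside $[-2h,2h]$. This gives a smooth function $\rho(\psi,i)$ with

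$$|\rho(\psi,i)|\le\operatorname{dist}(\psi,\mathcal C(i)),\qquad\rho(M_\alpha\psi,M_\alpha i)=\rho(\psi,i).\tag{7}$$

On $\mathcal C(i)$, the gradient $\nabla_\psi\rho$ is a unit normal.

Fix a bound $B>0$. In some statements we use the saliency condition

$$|\nabla_i\arg b(\theta,i)|\ge1/B.\tag{S}$$

For an unsaturated motor, $M_\theta^Tb=\bigl((L_d-L_q)i_q,\ \lambda+(L_d-L_q)i_d\bigr)^T$. In that case (S) holds everywhere, for $B$ large, exactly when $L_d\ne L_q$.

**Lemma 1.** *There are $c_0,C>0$ with the following property. For $i_0\in\mathcal D$ and any angles $\theta_0,\mu$, set*

$$c:=\Psi(\mu,i_0)-\Psi(\theta_0,i_0),\qquad g(\theta,i):=\rho\bigl(\Psi(\theta,i)+c,\ i\bigr).$$

*Then, at the point $(\theta_0,i_0)$:*

1. *$|c|\le C(|Dg|+|D^2g|)$;*
2. *$|c|\le C|Dg|$ if $|c|\le c_0$;*
3. *$|c|\le C|\nabla_ig|$ if $|c|\le c_0$ and (S) holds at $(\theta_0,i_0)$.*

*Proof.* Let $Z:=\partial_\theta+(\mathcal Ki)\cdot\nabla_i$ be the generator of the rotations. By (4) and (7),

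$$g(\theta+\alpha,M_\alpha i)=\rho\bigl(\Psi(\theta,i)+M_{-\alpha}c,\ i\bigr).$$

Write $\mathbf n$ and $Q$ for the gradient and Hessian of $\rho$ in $\psi$ at $(\Psi(\theta,i)+c,i)$. Differentiation gives

$$\begin{aligned}
\partial_\theta g&=\mathbf n\cdot b,& Zg&=-\mathbf n\cdot\mathcal Kc,\\
\partial_\theta Zg&=-(\mathcal Kc)^TQb,\qquad& Z^2g&=-\mathbf n\cdot c+(\mathcal Kc)^TQ\mathcal Kc.
\end{aligned}\tag{8}$$

At $(\theta_0,i_0)$ we have $g=0$ and $|\mathbf n|=1$.

(1) Put $e:=|Dg|+|D^2g|$. The four quantities in (8) are $O(e)$. As $c$ is bounded, we may assume that $e$ is so small that $|\mathbf n\cdot b|\le|b|/2$. Then $(b,\mathbf n)$ is a uniformly nondegenerate basis, so $\mathcal Kc=\beta_1b+\beta_2\mathbf n$ with $\beta_1=O(1)$. Moreover,

$$\beta_2=\mathbf n\cdot\mathcal Kc-\beta_1\,\mathbf n\cdot b=O(e).$$

It follows that

$$(\mathcal Kc)^TQ\mathcal Kc=\beta_1(\mathcal Kc)^TQb+\beta_2(\mathcal Kc)^TQ\mathbf n=O(e).$$

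The last identity of (8) now gives $\mathbf n\cdot c=O(e)$. Since $|c|^2=(\mathbf n\cdot c)^2+(\mathbf n\cdot\mathcal Kc)^2$, we obtain $|c|=O(e)$.

(2) The function $\rho(\cdot,i_0)$ vanishes at both $\Psi(\theta_0,i_0)$ and $\Psi(\theta_0,i_0)+c$, so $\mathbf n\cdot c=O(|c|^2)$. Hence $|c|\le|Zg|+C|c|^2$, and the last term is absorbed for $c_0$ small.

(3) Let $\mathbf n_0(\theta,i):=\nabla_\psi\rho(\Psi(\theta,i),i)=\pm\mathcal Kb/|b|$. Then $g=c\cdot\mathbf n_0+O(|c|^2)$ in the $C^1$ norm. At $(\theta_0,i_0)$ this yields

$$c\cdot\mathbf n_0=O(|c|^2),\qquad\nabla_ig=(c\cdot\mathcal K\mathbf n_0)\,\nabla_i\arg b+O(|c|^2).$$

Thus $|c|\le B|\nabla_ig|+C|c|^2$, and we conclude as before. ∎

## III. Exact position estimation by high frequency voltage injection

### A. Signal injection and rich waveforms

We apply the voltage

$$u=M_{\theta_c}\bigl(\bar u+f(\Omega t)\bigr),\tag{9}$$

where $\theta_c(t)$ is the angle of the controller frame and $\bar u(t)$ is the base voltage. Both may be produced by feedback. The waveform $f:\mathbb R\to\mathbb R^2$ is bounded, measurable and $2\pi$-periodic with zero mean. We set $\varepsilon:=1/\Omega\le1$ and $T:=2\pi\varepsilon$.

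The voltage $u$ is known. The measured current $y$ is a measurable function with $|y-i|\le\delta$ at all times. Both $i$ and $y$ are assumed to remain in $\mathcal D$.

A period $[t_0,t_0+T]$, with $t_0\in T\mathbb Z$, is called **$\Delta$-admissible** if on this period:

- $\theta_c$ and $\tau_L$ are Lipschitz, and $|\omega|$, $|\dot\theta_c|$, $|\bar u|$, $|\tau_L|$, $|\dot\tau_L|$ are at most $B$;
- each of $\bar u$ and $\dot\tau_L$ stays within $\Delta$ of a constant, almost everywhere.

The second condition is automatic for large $\Omega$ if $\bar u$ and $\dot\tau_L$ have Lipschitz constants independent of $\Omega$.

Let $F_1,F_2,F_3$ be the successive primitives of $f$ vanishing at $0$. Give weight $1$ to the variable $s$ and weight $j$ to both components of $F_j(s)$. We call $f$ **$N$-rich** if the monomials of weight at most $N$ in these seven functions are linearly independent on $[0,2\pi]$.

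This property does not involve the motor. A waveform is 1-rich exactly when its two components are linearly independent, as for rotating injection. Richness of any order is generic.

**Lemma 2.** *Let $a_1,\dots,a_6>0$ be linearly independent over $\mathbb Q$. The periodic waveform defined on $[-\pi,\pi)$ by*

$$f_*(s):=\Bigl(\sum_{j=1}^3\sin a_js,\ \sum_{j=4}^6\sin a_js\Bigr)^T$$

*is $N$-rich for every $N$. For every waveform $f$ and every $N$, the waveform $f+\gamma f_*$ is $N$-rich for all but finitely many $\gamma\in\mathbb R$. Finally, $N$-richness persists under uniformly small changes of $F_1$.*

In particular, sufficiently fine staircase or PWM versions of an $N$-rich waveform are $N$-rich.

*Proof.* The waveform $f_*$ is odd on $(-\pi,\pi)$, so it has zero mean. On $[0,\pi)$, its primitives are the sum of polynomials in $s$ and of $W(a_1s,\dots,a_6s)$, for a map $W:\mathbb R^6\to\mathbb R^6$. Up to signs and order, the first three components of $W(\alpha)$ are

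$$\sum_{j=1}^3\frac{\cos\alpha_j}{a_j},\qquad\sum_{j=1}^3\frac{\sin\alpha_j}{a_j^2},\qquad\sum_{j=1}^3\frac{\cos\alpha_j}{a_j^3},$$

and the other three are the same sums over $j=4,5,6$. Each block has a nonzero Jacobian at $(0,\frac\pi2,\frac\pi2)$, because the $a_j$ are distinct. Hence the image of $W$ contains an open set.

A relation between the monomials would give a nonzero polynomial $P$ with $P(s,W(as))=0$ on $[0,\pi)$. The function $P(s,W(\alpha))$ is a trigonometric polynomial in $\alpha$ whose coefficients are polynomials in $s$. The frequencies $q\cdot a$, $q\in\mathbb Z^6$, are distinct, so all these coefficients vanish. Thus $P$ vanishes on an open set, which is a contradiction.

Richness means that a Gram determinant is nonzero. This determinant is continuous in $F_1$ for the uniform norm, which proves the last claim. For $f+\gamma f_*$ it is a polynomial in $\gamma$. It is nonzero for large $\gamma$, since $f_*+f/\gamma$ is then rich and richness is invariant under scaling. ∎

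### B. Position estimation

A candidate initial angle $\mu$ and a candidate resistance $R'$ determine a candidate flux

$$\psi^y_{\mu,R'}(t):=\Psi\bigl(\mu,y(t_0)\bigr)+\int_{t_0}^t(u-R'y)\,dt'.$$

Let $(\hat\mu,\hat R)$ be any minimizer, over all angles $\mu$ and all $R'\in[0,R_{\max}]$, of

$$E_y(\mu,R'):=\Bigl(\frac1T\int_{t_0}^{t_0+T}\operatorname{dist}\bigl(\psi^y_{\mu,R'}(t),\mathcal C(y(t))\bigr)^2dt\Bigr)^{1/2}.\tag{10}$$

For $t\in[t_0,t_0+2T]$, set

$$\hat\psi(t):=\psi^y_{\hat\mu,\hat R}(t),\qquad\hat\theta(t)\in\arg\min_\vartheta\bigl|\hat\psi(t)-\Psi(\vartheta,y(t))\bigr|.\tag{11}$$

The estimator uses only $u$, $y$, $R_{\max}$ and the magnetic model $\Psi$. It is causal for $t\ge t_0+T$.

**Theorem 1.** *Assume (A), and let $f$ be 6-rich. There are $\Delta,\Omega_0,\kappa,C>0$ such that, if $\Omega\ge\Omega_0$, the period $[t_0,t_0+T]$ is $\Delta$-admissible and $\delta\le\kappa\Omega^{-6}$, then on $[t_0,t_0+2T]$*

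$$|\hat\theta-\theta|+|\hat\psi-\psi|\le C\Omega^3\delta,\qquad|\hat R-R|\le C\Omega^2\delta.$$

*In particular, $\hat\theta=\theta$, $\hat\psi=\psi$ and $\hat R=R$ when $\delta=0$.*

When the angle is roughly known, simpler waveforms suffice and the restriction on $\delta$ disappears.

**Theorem 2.** *Assume (A). There is $\mu_0>0$ such that the following holds when $\mu$ is restricted in (10) to a closed arc of length $\mu_0$ containing $\theta(t_0)$. In each case below there are $\Delta,\Omega_0,C>0$ such that the stated bound holds on $[t_0,t_0+2T]$, for every $\Omega\ge\Omega_0$ and every $\Delta$-admissible period.*

1. *If $f$ is 3-rich, then $|\hat\theta-\theta|\le C\Omega^3\delta$.*
2. *If (S) holds at time $t_0$ and $f$ is 2-rich, then $|\hat\theta-\theta|\le C\Omega\delta$.*
3. *If (S) holds at time $t_0$, $f$ is 1-rich, and $R'$ is fixed to the true resistance, then $|\hat\theta-\theta|\le C\Omega\delta$.*

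Two points distinguish these statements from the averaging analysis:

- A finite pulsation causes no estimation error once it exceeds $\Omega_0$.
- Saliency reduces the sensitivity to noise, but it is not needed to determine the position.

The proof expands the constraint violation produced by a wrong candidate. Its remainder is proportional to the error of that candidate, so it can be absorbed by the leading terms.

### C. Proof of Theorems 1 and 2

Take $t_0=0$, and let the subscript $0$ denote initial values. Introduce

$$x:=i-i_0,\qquad z:=\int_0^tx\,dt',\qquad w:=\theta-p(t),$$

where $p(t):=\theta_0+\omega_0t+\frac12\ddot\theta(0)t^2$. The coefficients $\omega_0$ and $\ddot\theta(0)$ are bounded. Give the variables $(t,x,z,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R$ the weights $(1,1,2,3)$. Assume that $f$ is $N$-rich.

**Step 1: the rescaled trajectory satisfies no polynomial relation of weight at most $N$.** Define

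$$\xi(s):=\Bigl(s,\ \frac{x(\varepsilon s)}\varepsilon,\ \frac{z(\varepsilon s)}{\varepsilon^2},\ \frac{w(\varepsilon s)}{\varepsilon^3}\Bigr),\qquad s\in[0,2\pi].$$

We claim that, for $\varepsilon$ and $\Delta$ small, $\xi$ is bounded and

$$\|P\circ\xi\|_{L^2(0,2\pi)}\ge\kappa\|P\|\tag{12}$$

for every polynomial $P$ of weight at most $N$. Here $\|P\|$ is the largest absolute value of its coefficients.

By (1) and (3), $\frac{di}{dt}=L^{-1}(u-Ri-b\omega)$ is bounded. Thus $i,\theta,\omega,\theta_c$ vary by $O(\varepsilon)$ over the period, and

$$\frac{di}{dt}=Sf(\Omega t)+d+O(\varepsilon+\Delta),\qquad S:=L(\theta_0,i_0)^{-1}M_{\theta_c(0)},$$

with a bounded constant vector $d$. By (2) and (5),

$$\frac{d^3w}{dt^3}=k\Bigl(b\cdot\frac{di}{dt}+\omega\,\partial_\theta\Gamma\Bigr)-\frac nJ\dot\tau_L=m\cdot f(\Omega t)+d'+O(\varepsilon+\Delta),$$

where $m:=kS^Tb(\theta_0,i_0)$ and $d'$ is a bounded constant. The constants in $O(\cdot)$ do not depend on $\Delta\le1$. Integration gives $\xi=\xi_*+O(\varepsilon+\Delta)$ uniformly, with

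$$\xi_*(s):=\Bigl(s,\ SF_1+d\,s,\ SF_2+d\,\frac{s^2}2,\ m\cdot F_3+d'\,\frac{s^3}6\Bigr).$$

By (A), the parameters $(S,m,d,d')$ lie in a compact set on which $S$ is invertible and $m\ne0$. As a polynomial map of $(s,F_1,F_2,F_3)\in\mathbb R^7$, the map $\xi_*$ is therefore onto $\mathbb R^6$. Substituting it into a polynomial does not increase the weight.

Hence, for $P\ne0$, the composition $P\circ\xi_*$ is a nonzero polynomial of weight at most $N$ in $(s,F_1,F_2,F_3)$. By richness it is a nonzero function of $s$. Its $L^2$ norm has a positive minimum over the compact parameter set and the sphere $\|P\|=1$. Since $P\circ\xi-P\circ\xi_*=O((\varepsilon+\Delta)\|P\|)$, we obtain (12).

**Step 2: a wrong candidate leaves a residual.** For a candidate $(\mu,R')$, put

$$c:=\Psi(\mu,i_0)-\Psi(\theta_0,i_0),\qquad r:=R'-R.$$

Take $\nu=6$, $3$ or $1$ when applying part 1, 2 or 3 of Lemma 1, respectively. Suppose that $N\ge\nu$, and that $N\ge2$ or $r=0$. We claim that for $\varepsilon$ small the noise-free criterion satisfies

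$$E_i(\mu,R')\ge\kappa\bigl(\varepsilon^\nu|c|+\varepsilon^2|r|\bigr).\tag{13}$$

By (1), $\psi^i_{\mu,R'}=\psi+c-r(i_0t+z)$. Consider the following function of independent variables:

$$G(t,x,z,w):=\rho\Bigl(\Psi\bigl(p(t)+w,\ i_0+x\bigr)+c-r(i_0t+z),\ \ i_0+x\Bigr).$$

By (7), $E_i$ is at least the root mean square of $G$ along the trajectory.

The function $G$ vanishes identically when $(c,r)=0$. Its derivatives up to order $N+1$ are therefore $O(|c|+|r|)$ on the convex set where $|t|,|z|,|w|\le1$ and $i_0+x\in\mathcal D$. Apply Taylor's formula to order $N$, and move the monomials of weight greater than $N$ into the remainder. Along the trajectory, at $t=\varepsilon s$, this gives

$$G=P(\xi(s))+O\bigl(\varepsilon^{N+1}(|c|+|r|)\bigr).\tag{14}$$

The monomial of $P$ with multi-index $\alpha$ and weight $j\le N$ has coefficient $\varepsilon^j\partial^\alpha G(0)/\alpha!$.

Now $G(0,x,0,w)=g(\theta_0+w,i_0+x)$, with $g$ as in Lemma 1. The derivatives in parts 1, 2 and 3 of that lemma have weight at most $6$, $3$ and $1$, respectively. Hence $\|P\|\ge\kappa\varepsilon^\nu|c|$.

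Moreover $\nabla_zG(0)=-r\mathbf n$ with $|\mathbf n|=1$, so $\|P\|\ge\kappa\varepsilon^2|r|$ when $N\ge2$. Together with (12) and (14), these bounds give

$$E_i\ge\kappa\bigl(\varepsilon^\nu|c|+\varepsilon^2|r|\bigr)-C\varepsilon^{N+1}(|c|+|r|).$$

For small $\varepsilon$ the last term is at most half the first, which proves (13).

**Step 3: measurement noise.** The function $\operatorname{dist}(\psi,\mathcal C(i))$ is Lipschitz in $(\psi,i)$, and $\psi^y_{\mu,R'}-\psi^i_{\mu,R'}=O(\delta)$. Hence $|E_y-E_i|\le C\delta$ for all candidates. The true pair $(\theta_0,R)$ is a candidate and has $E_i=0$. Therefore $E_i(\hat\mu,\hat R)\le C\delta$, and by (13) the minimizer satisfies

$$\varepsilon^\nu|c|+\varepsilon^2|r|\le C\delta.\tag{15}$$

On $[0,2T]$ it follows that

$$|\hat\psi-\psi|\le|c|+C\varepsilon|r|+C\delta\le C\varepsilon^{-\nu}\delta.$$

By (6) and the minimality in (11),

$$\kappa|\hat\theta-\theta|\le|\Psi(\hat\theta,y)-\Psi(\theta,y)|\le2|\hat\psi-\Psi(\theta,y)|\le C\varepsilon^{-\nu}\delta.$$

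For Theorem 1, first use (15) with $\nu=6$, which is valid for every candidate. If $\delta\le\kappa\varepsilon^6$ with $\kappa$ small, it gives $|c|\le c_0$. The estimates then apply to the same minimizer with $\nu=3$.

For Theorem 2, choose $\mu_0$ so that $|c|\le c_0$ on the whole arc. Take $\nu=3$ in the first case and $\nu=1$ in the other two. ∎

### D. Feedback and averaging

Consider a control law designed for a motor with a position sensor:

$$\bar u=\mathcal U(i,\theta,\theta_c,\eta,t),\qquad\dot\theta_c=\Omega_c(i,\theta,\theta_c,\eta,t),\qquad\dot\eta=a(i,\theta,\theta_c,\eta,t).\tag{16}$$

The three maps are $2\pi$-periodic in $\theta$. The laws considered in [1] are those independent of $\theta$. In the state $X:=(M_{\theta_c}^T\psi,\omega,\theta,\theta_c,\eta)$, the loop with injection reads

$$\dot X=\mathcal F(X,t)+\mathcal Ef(\Omega t),\tag{17}$$

where the constant matrix $\mathcal E$ inserts a vector into the two flux components.

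Let $\bar X$ solve (17) with $f=0$ on $[0,t_f)$, where $t_f\le\infty$. We assume the following.

- **(C1)** Along $\bar X$, the speed is bounded and the current stays in a compact subset of the interior of $\mathcal D$. The load $\tau_L$ is bounded in $C^2$. So are the maps in (16), within a fixed distance of the arguments they take along $\bar X$.
- **(C2)** The transition matrix of $A(t):=\partial_X\mathcal F(\bar X(t),t)$ from time $s$ to time $t\ge s$ has norm at most $Ce^{-\kappa(t-s)}$.

Condition (C2) follows from (C1) when $t_f$ is finite.

The sensorless loop runs as follows. On $[-T,0]$ only the injection is applied, with $\bar u=0$ and $\theta_c$ constant. On each later period, $(i,\theta)$ is replaced in (16) by $(y,\hat\theta)$, where (10) is solved on the preceding period. The noise $y-i$ is an arbitrary measurable function of time bounded by $\delta$. Let $F$ be the primitive of $f$ with zero mean.

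**Theorem 3.** *Assume (A), (C1) and (C2), and let $f$ be 6-rich. Set*

$$e_0:=\Bigl|X(0)-\bar X(0)-\frac1\Omega\mathcal EF(0)\Bigr|.$$

*There are $\Omega_0,\kappa,C>0$ such that, for $\Omega\ge\Omega_0$, $e_0\le\kappa$ and $\delta\le\kappa\Omega^{-6}$, the sensorless loop has a solution on $[0,t_f)$, and every solution satisfies*

$$\Bigl|X(t)-\bar X(t)-\frac1\Omega\mathcal EF(\Omega t)\Bigr|\le C\Bigl(e_0e^{-\kappa t}+\frac1{\Omega^2}\Bigr),\qquad|\hat\theta(t)-\theta(t)|\le C\Omega^3\delta.$$

*If $\delta=0$, it coincides with the solution of the sensored loop (17) starting from $X(0)$.*

For $e_0=0$ the first bound is the expansion of [1], now with the estimated angle in the feedback. The extension of averaging to infinite time by exponential stability follows the idea of [3].

*Proof.* Choose $B$ large enough for the bounds in (C1). We argue period by period, as long as $X$ remains in a small fixed tube around $\bar X$.

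The state moves by $O(\varepsilon)$ on $[-T,0]$, so this period is admissible. Suppose that one period is admissible. On the next, Theorem 1 gives $|\hat\psi-\psi|+|\hat\theta-\theta|\le C\Omega^3\delta=O(\varepsilon^3)$. The nearest point in (11) is then a smooth function of $(\hat\psi,y)$. Thus $(X,\hat\psi)$ obeys a differential equation that is locally Lipschitz in the state and measurable in time.

Furthermore, $\bar u$ is within $O(\varepsilon^3)$ of $\mathcal U(i,\theta,\theta_c,\eta,t)$, which is uniformly Lipschitz in time. So $\bar u$ and $\dot\tau_L$ vary by $O(\varepsilon)$, and the new period is admissible for large $\Omega$. Consequently, within the tube,

$$\dot X=\mathcal F(X,t)+\mathcal Ef(\Omega t)+O(\Omega^3\delta).\tag{18}$$

Let $\tilde F$ be a periodic primitive of $F$, and put

$$\zeta:=X-\bar X-\varepsilon\mathcal EF(\Omega t)-\varepsilon^2A(t)\mathcal E\tilde F(\Omega t).$$

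By (C1), $A$ and $\dot A$ are bounded. Expanding (18) about $\bar X$ gives

$$\dot\zeta=A(t)\zeta+O(|\zeta|^2+\varepsilon^2).$$

While $|\zeta|$ is below a small fixed constant, (C2), variation of constants and Gronwall's lemma give

$$|\zeta(t)|\le C\bigl(e^{-\kappa t}|\zeta(0)|+\varepsilon^2\bigr).$$

For small $e_0$ and $\varepsilon$, this keeps $|\zeta|$ below that constant and $X$ strictly inside the tube. The bounds therefore hold on $[0,t_f)$. When $\delta=0$, equation (18) is exactly (17). ∎

## IV. Limits of the method

Throughout this section, $\bar u=0$, $\theta_c=0$ and $\Omega$ is large. The subscripts $1,2$ denote components in the stator frame.

### A. Sensitivity to noise

**Proposition 1.** *Consider an unsaturated motor with $L_d=L_q=L$, known parameters, $\tau_L=0$ and any waveform. Fix $t\in[0,2T]$. Every estimator of $\theta(t)$ based on $u$ and $y$ over $[0,2T]$ has, on admissible trajectories, a worst-case error of at least $\kappa\min(1,\Omega^3\delta)$. If $\delta\ge C\Omega^{-6}$, this error is at least one radian.*

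Both the gain $\Omega^3$ and the threshold $\Omega^{-6}$ of Theorem 1 are thus optimal up to constants on this window.

*Proof.* Start from $i=0$, $\omega=0$ and $\theta=\theta_0$. With $\alpha:=\theta-\theta_0$ and $v(\theta):=(\cos\theta,\sin\theta)^T$, the model becomes

$$Li+R\int_0^ti=\int_0^tu-\lambda\bigl(v(\theta_0+\alpha)-v(\theta_0)\bigr),\qquad\ddot\alpha=k\lambda\,i\cdot\mathcal Kv(\theta_0+\alpha).\tag{19}$$

In the supremum norm on $[0,2T]$, we get $\|i\|\le C(\varepsilon+\|\alpha\|)$ and $\|\alpha\|\le C\varepsilon^2\|i\|$. Hence $i=O(\varepsilon)$, $\omega=O(\varepsilon^2)$ and $\alpha=O(\varepsilon^3)$. In particular these trajectories are admissible.

Writing $\partial$ for the derivative in $\theta_0$, we also obtain from (19)

$$\|\partial i\|\le C(\|\alpha\|+\|\partial\alpha\|),\qquad\|\partial\alpha\|\le C\varepsilon^2\bigl(\|\partial i\|+\|i\|(1+\|\partial\alpha\|)\bigr).$$

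So $\partial i$ and $\partial\alpha$ are $O(\varepsilon^3)$. Two initial angles at distance $\kappa\min(1,\Omega^3\delta)$ therefore give currents within $\delta$ of each other, and can produce the same measurement. Their positions remain at least half this distance apart. This proves the first claim.

Next take $\theta_0\in\{0,\pi\}$ and set $\tilde\alpha:=\alpha\cos\theta_0$. Since $\alpha^2=O(\varepsilon^6)$ and $|i|\alpha=O(\varepsilon^4)$, in both cases (19) gives

$$Li+R\int_0^ti+\lambda\tilde\alpha\binom01=\int_0^tu+O(\varepsilon^6),$$

$$\tilde\alpha(t)=k\lambda\int_0^t(t-t')\,i_2(t')\,dt'+O(\varepsilon^6).$$

Subtracting the two cases and estimating as above, we find that the currents differ by $O(\varepsilon^6)$. The positions differ by $\pi-O(\varepsilon^3)$, which proves the second claim. ∎

### B. Pulsating injection

The injection in [1] acts along a single direction. With a smooth waveform and an unknown load, this can prevent exact recovery, however salient the motor is.

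**Proposition 2.** *Assume the mirror symmetry $\mathcal H(\phi_d,-\phi_q)=\mathcal H(\phi_d,\phi_q)$ of [1], and let $f=(f_1,0)^T$ be $C^\infty$. For every integer $\ell\ge1$ and all large $\Omega$, there are two admissible trajectories on $[0,2T]$ with the same voltage and current, but different positions at every time. Their load torques are $O(\Omega^{-1})$ in $C^\ell$.*

*Proof.* Write the current as $\mathcal I(\theta,\psi):=M_\theta\nabla\mathcal H(M_\theta^T\psi-\phi_m)$. By symmetry, $\mathcal I_2(0,(\psi_1,0))=0$, and the invertible matrix $\nabla^2\mathcal H(0)$ is diagonal. At $(0,\phi_m)$,

$$\partial_\theta\mathcal I_2=-\lambda\,\partial_{22}\mathcal H(0)\ne0,\qquad\partial_{\psi_2}\mathcal I_2=\partial_{22}\mathcal H(0).$$

By the implicit function theorem, the equation $\mathcal I_2=0$ is solved near this point by $\theta=\psi_2\,q(\psi)$, where $q$ is smooth and $q(\phi_m)=1/\lambda$.

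Fix $\psi_2:=\Omega^{-\ell-3}$, impose $\theta=\psi_2\,q(\psi)$, and solve $\dot\psi_1=f_1(\Omega t)-R\mathcal I_1$ from $\psi_1(0)=\lambda$. Then $i_2=0$, so (1) and (3) hold. The angle $\theta$ is small and nonzero.

Define $\tau_L$ by (2), in which $i^T\mathcal K\psi=-\psi_2i_1$. The $j$-th derivative of $\psi_1$ is $O(\Omega^j)$, so that of $\tau_L$ is $O(\psi_2\Omega^{j+2})$. This is $O(\Omega^{-1})$ for $j\le\ell$, and the trajectory is admissible. By the mirror symmetry, changing the signs of $(\theta,\psi_2,\tau_L)$ gives a second trajectory with the same $u$ and $i$. ∎

### C. Fast load variations

The condition that $\dot\tau_L$ stay close to a constant cannot be dropped from Theorem 1. Take the motor of Proposition 1, and let $i$ solve $L\frac{di}{dt}+Ri=u$ with $i(0)=0$. For any $\theta_0$, the load

$$\tau_L=\tfrac32n\lambda\,i\cdot\mathcal Kv(\theta_0)$$

holds the rotor still at $\theta_0$. It satisfies $\tau_L=O(\Omega^{-1})$ and $\dot\tau_L=O(1)$ on $[0,2T]$, yet the current does not depend on $\theta_0$. A rotor without saliency must be free to vibrate.

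## V. Conclusion

For a known smooth magnetic model satisfying (A), one admissible period of a generic, sufficiently fast injection determines the rotor position exactly, without saliency. Under (C1) and (C2), the estimate can be fed back while preserving the second-order averaging expansion. The cost of doing without saliency is a higher sensitivity to noise, whose worst-case order we have determined for this observation window.

These results are theoretical. They take the applied voltage and the magnetic model as exact, and the thresholds $\Omega_0$ and $\Delta$ come from compactness. Computing these thresholds and choosing a well-conditioned waveform for a given drive remain to be done.
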